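\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\algo}{\texttt{Width-Elim}}
\newcommand{\algolp}{\texttt{Step-Elim}}

\begin{document}
\title{Size-Free Network Source Optimization: The Minimax Regret of Graph-Kernel MAB for Every Convex Kernel Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Size-Free Network Source Optimization}
\institute{}
\maketitle

\begin{abstract}
We determine when, and how fast, the best placement of sources on a network can be learned online with a regret that does not depend on the size of the network. In the graph-kernel multi-armed bandit of Toni and Frossard, the network process is an unknown polynomial of the graph Laplacian. We replace polynomials by an arbitrary convex class of bounded kernels, acting on a generalized Laplacian. For any fixed number of sources, we prove that the minimax regret over all networks is $\min_k(\sqrt{kT}+Td_k)$, up to a factor $O(\sqrt{\log T})$ and an additive $\sqrt T$, where $d_k$ is a Kolmogorov width of the class. Hence size-free sublinear regret is possible exactly when the class has finite fat-shattering dimension at every scale. We then settle the case of arbitrary low-pass processes for every number $s\le T$ of sources: the minimax regret is $s^{1/4}T^{3/4}$, up to logarithms of $T$. This lower bound holds even on unweighted graphs, and even for an ideal low-pass filter whose only unknown is its cutoff.
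\end{abstract}

\section{Introduction}

Operators of social, energy and transport networks often have to choose a few nodes on which to act, without knowing how the effect will propagate. These networks are too large for every node to be tried even once. Learning must therefore rest on prior knowledge of the process, and its cost should not grow with the network.

Toni and Frossard~\cite{TF} proposed to model the process as an unknown graph filter, to learn it in the spectral domain and to act in the vertex domain. For a filter that is a polynomial with $K$ coefficients, this gives a linear multi-armed bandit (MAB) with regret of order $K\sqrt T$ over $T$ rounds, up to logarithms that involve the spectrum. Prior knowledge is rarely so exact. A common assumption in graph signal processing is only that the process is low-pass~\cite{RWS}. Such a filter can have as many free parameters as the network has nodes, and the theory of~\cite{TF} does not apply to it.

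We consider the general question: \emph{which knowledge of the filter permits learning at a cost independent of the network, and what is that cost?} Our starting point is that different nodes are orthogonal probes of the filter. A modelling error is therefore small in total energy over all nodes, and a suitable experimental design keeps it from being amplified. This leads to \algo, whose regret is governed by how well the kernel class is approximated by $k$ atoms. We then prove a converse. If a convex class has no good dictionary of $k$ atoms, we build a network on which it hides a bandit with about $k$ unrelated arms. For a fixed number of sources, the two bounds match up to $\sqrt{\log T}$. A low-dimensional spectral representation is thus necessary as well as sufficient for size-free learning.

Finally, we find the dependence on the number $s$ of sources for low-pass filters and for smooth filters. For the former, a multi-resolution method, \algolp, attains the optimal rate $s^{1/4}T^{3/4}$. Low-pass and Lipschitz filters have fat-shattering dimensions of the same order, yet with one source their regrets are $T^{3/4}$ and $T^{2/3}$.

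Sec.~\ref{sec:problem} formulates the problem and states the characterization. Sec.~\ref{sec:algo} and Sec.~\ref{sec:lp} present the two algorithms, and Sec.~\ref{sec:lower} the lower bounds. Related work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Online Source Optimization Problem}\label{sec:problem}

\subsection{Problem Formulation}

A network is an undirected graph on $N$ nodes with nonnegative weight matrix $W$, together with a \emph{generalized Laplacian} $L=D-W$, where $D$ is diagonal~\cite{BLS}. This covers the normalized Laplacian and the negative adjacency matrix. When $D$ is the degree matrix, as in~\cite{TF}, we call $L$ \emph{combinatorial}. A mask is a set of $Q\ge1$ observed nodes, described by a diagonal binary matrix $M$. We write $u=M\one/\sqrt Q$ for its normalized indicator.

The learner knows $L$, $M$, the horizon $T$ and a class $\F$ of kernels $g:\R\to[-1,1]$. It does not know the true kernel $g\in\F$. In round $t$ it chooses $h_t\in[0,1]^N$ with at most $s$ nonzero entries and observes
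\[
y_t=M\bigl(g(L)h_t+\varepsilon_t\bigr),
\]
where the $\varepsilon_t\sim\mathcal N(0,I_N)$ are independent. The mean reward is the normalized sum of the masked signal, $r(h)=\ip{u,g(L)h}$. With this normalization $|r(h)|\le\sqrt s$, and $z_t=\ip{u,y_t}$ equals $r(h_t)$ plus standard Gaussian noise. The regret of a policy and the \emph{size-free minimax regret} of the class are
\[
R_T=T\max_h r(h)-\E\sum_{t=1}^T r(h_t),\qquad
\Reg_T(\F)=\sup_{N,L,M}\ \inf_{\text{policy}}\ \sup_{g\in\F}R_T .
\]
Throughout, $1\le s\le T$ and $\ell=\log(2T)$. The letters $c,C$ denote positive absolute constants, and $\|x\|_V^2=x^\top Vx$.

\subsection{Graph-Kernel MAB with an Arbitrary Kernel Class}

Put $\theta=g(L)u$, so that $r(h)=\ip{\theta,h}$ and $\|\theta\|\le1$. The \emph{spectral measure of the mask} is the probability measure $\nu=\sum_\lambda\|\Pi_\lambda u\|^2\delta_\lambda$, where the $\Pi_\lambda$ are the spectral projectors of $L$. For every function $f$,
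\begin{equation}\label{eq:parseval}
\|f(L)u\|=\|f\|_{L^2(\nu)} .
\end{equation}
The error of the best dictionary with $k$ atoms is the Kolmogorov width
\[
d_k(\F,\nu)=\min_{\dim S\le k}\ \sup_{g\in\F}\ \dist_{L^2(\nu)}(g,S),\qquad d_k(\F)=\sup_\nu d_k(\F,\nu).
\]
Here $S$ ranges over linear subspaces of $L^2(\nu)$, and the last supremum is over finitely supported probability measures on $\R$. The numbers $d_k(\F)$ concern functions of one real variable and involve no graph.

\begin{theorem}\label{thm:main}
(a) For every class $\F$, network, mask and $k\ge1$, \algo{} satisfies, for all $g\in\F$,
\[
R_T\le C\Bigl(\sqrt{k\min\{k,s\}\,T\ell}+\sqrt s\,T\,d_k(\F,\nu)\Bigr).
\]
(b) For every convex class $\F$,
\[
\Reg_T(\F)+\sqrt T\ \ge\ c\,\min_{k\ge1}\Bigl(\sqrt{kT}+\sqrt s\,T\,d_k(\F)\Bigr).
\]
The hard networks use a combinatorial Laplacian plus a multiple of the identity. If $\F$ is closed under translations $g\mapsto g(\cdot+a)$, combinatorial Laplacians suffice.

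In particular, with $\Phi_T=\min_{k\ge1}(\sqrt{kT}+Td_k(\F))$, every convex class satisfies
\[
c\,\Phi_T\ \le\ \Reg_T(\F)+\sqrt T\ \le\ C\sqrt{s\ell}\;\Phi_T .
\]
\end{theorem}

The upper bound does not contain $N$, even inside a logarithm. It uses only the scalars $z_t$, whereas the lower bound allows the learner to use the vectors $y_t$. The added $\sqrt T$ accounts for degenerate classes, such as a single known kernel.

Recall that points $\lambda_1,\dots,\lambda_n$ are \emph{$\gamma$-shattered} if there are levels $a_i$ such that, for each $\sigma\in\{\pm1\}^n$, some $g\in\F$ has $\sigma_i(g(\lambda_i)-a_i)\ge\gamma$ for all $i$. The fat-shattering dimension at scale $\gamma$ is the supremum of such $n$. Its finiteness at all scales is the classical criterion for distribution-free statistical learning~\cite{ABCH}.

\begin{corollary}\label{cor:fat}
Let $\F$ be convex and let $s$ be fixed. If the fat-shattering dimension of $\F$ is finite at every scale, then $\Reg_T(\F)=o(T)$. Otherwise $\Reg_T(\F)=\Omega(T)$.
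\end{corollary}

\section{\algo: Proposed Algorithm}\label{sec:algo}

Let $S$ attain $d=d_k(\F,\nu)$, and let $E=\{f(L)u:f\in S\}\subseteq\R^N$. By~\eqref{eq:parseval}, $\dist(\theta,E)\le d$. Since the reward is linear, some binary action is optimal. The algorithm works in phases and keeps a set $\A$ of surviving binary actions, as in~\cite{LSW}. A phase of length $n$ has two steps.

\paragraph{Step 1: Action selection.}
We penalize the part of $\theta$ outside $E$ through
\begin{equation}\label{eq:penalty}
\Lambda=I+\frac{ns}{k}\,\Pi_{E^\perp},
\end{equation}
where $\Pi_{E^\perp}$ is the orthogonal projector. We play actions $h_1,\dots,h_n\in\A$, with repetitions allowed, that maximize $\det V$. Here $V=\Lambda+X^\top X$, and $X$ has rows $h_t^\top$. It is enough that no replacement of a single action increases $\det V$.

\begin{lemma}\label{lem:design}
If $\dim E\le k$ and $n\ge4k$, then $\tr(XV^{-1}X^\top)\le2k$, and $\|h\|_{V^{-1}}^2\le4k/n$ for all $h\in\A$.
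\end{lemma}

\paragraph{Step 2: Estimation and elimination.}
From the rewards $z\in\R^n$ of this phase we form $\hat\theta=V^{-1}X^\top z$.

\begin{lemma}\label{lem:conf}
Let $4k\le n\le T$. With probability at least $1-(2T)^{-2}$,
\[
\max_{h\in\A}|\ip{h,\hat\theta-\theta}|\le\eta:=C\sqrt{k\min\{k,s\}\,\ell/n}+2\sqrt s\,d .
\]
\end{lemma}

We then update
\begin{equation}\label{eq:elim}
\A\leftarrow\Bigl\{h\in\A:\ \ip{h,\hat\theta}\ge\max_{h'\in\A}\ip{h',\hat\theta}-2\eta\Bigr\}.
\end{equation}
Algorithm~\ref{alg} summarizes the method. Both lemmas and Theorem~\ref{thm:main}(a) are proved in Appendix~\ref{app:upper}. The essential feature of Lemma~\ref{lem:conf} is that $d$ is not multiplied by $\sqrt k$, as it would be in a general misspecified linear bandit.

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $s$, $T$, $k$, the subspace $E$ and the error $d$
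\STATE $\A\leftarrow\{h\in\{0,1\}^N:\|h\|_0\le s\}$, \ $n\leftarrow4k$
\WHILE{fewer than $T$ rounds have been played}
\STATE Step 1: play the $n$ actions that maximize $\det V$, stopping at round $T$
\STATE Step 2: compute $\hat\theta$, update $\A$ by~\eqref{eq:elim}, and double $n$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{\algolp: Low-Pass Processes}\label{sec:lp}

We consider three nested classes. The class $\F_{\rm ideal}$ consists of the ideal low-pass kernels $1_{(-\infty,\lambda]}$. The class $\F_{\rm low}$ consists of all nonincreasing kernels with values in $[0,1]$. The class $\F_{\rm bv}$ consists of all kernels with total variation at most $1$.

\begin{theorem}\label{thm:lp}
For all $1\le s\le T$,
\[
c\,s^{1/4}T^{3/4}\le\Reg_T(\F_{\rm ideal})\le\Reg_T(\F_{\rm low})\le\Reg_T(\F_{\rm bv})\le C\,s^{1/4}T^{3/4}\ell^{3/2}.
\]
The lower bound holds for the combinatorial Laplacian of an unweighted graph.
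\end{theorem}

In the worst case, one unknown cutoff is thus as costly as an entirely unknown low-pass response. We describe the algorithm here and the hard graph in Sec.~\ref{sec:lower}.

For each eigenvalue $\lambda$ of $L$, let $\phi_\lambda=1_{(-\infty,\lambda]}(L)u$. Summation by parts shows that, for $g\in\F_{\rm bv}$,
\[
\theta\in\Theta:=\Bigl\{\sum_\lambda a_\lambda\phi_\lambda:\ \sum_\lambda|a_\lambda|\le2\Bigr\}.
\]
Let $F$ be the distribution function of $\nu$. The \emph{$k$-quantile vectors} are $0$ and the vectors $\phi_{q(j/k)}$, $1\le j\le k$, where $q(x)$ is the least eigenvalue with $F(q(x))\ge x$. Let $E_k$ be their span, so that $\dim E_k\le k$ and $E_k\subseteq E_{2k}$. We have $\|\phi_\lambda-\phi_{\lambda'}\|^2=|F(\lambda)-F(\lambda')|$ and $\|\phi_\lambda\|^2=F(\lambda)$. Taking $j=\lfloor kF(\lambda)\rfloor$, we see that
\begin{equation}\label{eq:quantile}
\text{every $\phi_\lambda$ is within $k^{-1/2}$ of a $k$-quantile vector.}
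\end{equation}
Hence $d_k(\F_{\rm bv})\le2/\sqrt k$, and \algo{} has regret $O(s^{1/2}T^{3/4}\ell^{1/4})$. To obtain the optimal power of $s$, we use all resolutions at once.

\paragraph{Step 1: Action selection.}
The phases of \algolp{} are indexed by $n=4,8,16,\dots$. Let $\bar k$ be the largest power of two not exceeding $\min\{n/4,\sqrt{ns}\}$, and let $J=1+\log_2\bar k$. For each $k=1,2,4,\dots,\bar k$, let $\Lambda_k$ be the matrix~\eqref{eq:penalty} for $E_k$, and play the corresponding $n$ actions of Lemma~\ref{lem:design}. Now $X$ and $z$ collect all $Jn$ rounds.

\paragraph{Step 2: Estimation and elimination.}
For a large absolute constant $C_1$, define
\[
B_0=I,\quad\tau_0=C_1\sqrt{Jns\ell},\qquad B_k=(I+X\Lambda_k^{-1}X^\top)^{-1},\quad\tau_k=\frac{C_1\sqrt{ns\ell}}{k}.
\]
Choose any $\hat\theta\in\Theta$ such that
\begin{equation}\label{eq:dantzig}
|\ip{B_kX\phi_\lambda,\ z-X\hat\theta}|\le\tau_k\quad\text{for all $\lambda$ and all }k\in\{0,1,2,4,\dots,\bar k\},
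\end{equation}
and put $\hat\theta=0$ if there is none. This linear program is a multi-resolution form of the Dantzig selector~\cite{CT}.

\begin{lemma}\label{lem:multi}
Let $g\in\F_{\rm bv}$ and $Jn\le T$. With probability at least $1-(2T)^{-2}$,
\[
\max_{h\in\A}|\ip{h,\hat\theta-\theta}|\le\eta:=C\Bigl(J\,(s\ell/n)^{1/4}+\sqrt{s/n}\Bigr).
\]
\end{lemma}

The phase ends with the update~\eqref{eq:elim}. Lemma~\ref{lem:multi} and the upper bound of Theorem~\ref{thm:lp} are proved in Appendix~\ref{app:lp}.

\section{Optimality Results}\label{sec:lower}

\subsection{Settings}

A lower bound must account for every node, since any node may serve as a source and reveal something about the kernel. Our networks concentrate the useful signal on a few nodes, called ports, and spread the rest too thinly to be measured.

Fix integers $1\le b\le s$ and $n$, a number $\Delta>0$, and $p=\lceil s/b\rceil$. Consider a sequence of networks with mask size $Q\to\infty$, each equipped with kernels $g_\iota$, $\iota\in[n]^b$. For every $(j,i)\in[b]\times[n]$, each network has $p$ positive and $p$ negative ports, and all ports are distinct nodes. Let $x_{j,i}(h)$ be the total intensity of $h$ on the positive ports of $(j,i)$ minus that on its negative ports. We say that the sequence \emph{hides $b$ needles among $n$ with gap $\Delta$} if
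\begin{equation}\label{eq:hide}
Mg_\iota(L)h=\psi(h)+\Bigl(\Delta\sum_{j=1}^bx_{j,\iota_j}(h)+o(1)\Bigr)u,\qquad\ip{u,\psi(h)}=o(1).
\end{equation}
Here $\psi$ does not depend on $\iota$, and the errors are uniform in $h$ and $\iota$.

\begin{lemma}\label{lem:needle}
Suppose that~\eqref{eq:hide} holds with $n\ge128$ and $\Delta\le\sqrt{n/T}/(32p)$. For large $Q$, every policy has $R_T\ge sT\Delta/2$ for some $g_\iota$.
\end{lemma}

\subsection{Hard Networks}

Theorem~\ref{thm:main}(b) follows from two lemmas. The first extracts a hard family from a class of large width, and the second realizes any such family on a network.

Call kernels $g_\iota$, $\iota\in[n]^b$, a \emph{$(b,n,\epsilon)$-family} if they take the same value at $0$ and the following holds. There are a finitely supported probability measure $\nu$ and a linear map $A:L^2(\nu)\to\R^{bn}$ with
\[
\|A\|\le1,\qquad A1=0,\qquad Ag_\iota=\frac{\epsilon}{\sqrt b}\sum_{j=1}^be_{j,\iota_j},
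\]
where $1$ is the constant function and the $e_{j,i}$ form the standard basis.

\begin{lemma}\label{lem:extract}
If $\F$ is convex, $k\ge1041$ and $d_k(\F)>0$, then $\F$ contains a $(1,n,\epsilon)$-family with $n\ge\max\{128,k/10\}$ and $\epsilon\ge d_k(\F)/16$.
\end{lemma}

\begin{lemma}\label{lem:realize}
If $\F$ contains a $(b,n,\epsilon)$-family with $b\le s$ and $n\ge128$, then
\[
\Reg_T(\F)\ge c\min\{b\sqrt{nT},\ \sqrt s\,T\epsilon\}.
\]
The networks have the form described in Theorem~\ref{thm:main}(b).
\end{lemma}

The class $\F_{\rm ideal}$ is not convex, and we treat it by a direct construction.

\begin{lemma}\label{lem:unweighted}
For every power of two $n\ge4$, there is a sequence of unweighted graphs, with combinatorial Laplacians and ideal low-pass kernels, that hides one needle among $n-1$ with gap $(8sn)^{-1/2}$.
\end{lemma}

These lemmas and the resulting lower bounds are proved in Appendix~\ref{app:lower}.

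\subsection{Influence of Source Sparsity}

The two parts of Theorem~\ref{thm:main} depend differently on $s$. Low-pass kernels attain the rate in (b), and smooth kernels attain the rate in (a). For $\beta>0$, let $\F_\beta$ consist of the kernels that vanish outside $[0,1]$ and have H\"older norm of order $\beta$ at most $1$.

\begin{theorem}\label{thm:holder}
There are $c_\beta,C_\beta>0$ such that $c_\beta\Psi\le\Reg_T(\F_\beta)\le C_\beta\sqrt\ell\,\Psi$, where
\[
\Psi=\min\Bigl\{s^{\frac12}\,T^{\frac{\beta+1}{2\beta+1}},\ s^{\frac1{2\beta+2}}\,T^{\frac{\beta+2}{2\beta+2}}\Bigr\}.
\]
\end{theorem}

The classes $\F_{1/2}$ and $\F_{\rm low}$ both have widths of order $k^{-1/2}$ (Appendix~\ref{app:classes}). For $s\le\sqrt T$, their regrets are $s^{1/2}T^{3/4}$ and $s^{1/4}T^{3/4}$, up to logarithms. The order of the widths therefore cannot determine the dependence on $s$.

\subsection{Influence of the Graph Topology}

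Theorem~\ref{thm:main}(a) sees the network only through $\nu$, and it uses only the values of the kernels on the spectrum. For polynomials with $K$ coefficients that are bounded by $1$ on the spectrum, $d_K(\F,\nu)=0$ and $R_T=O(\sqrt{K\min\{K,s\}T\ell})$.

A well-conditioned spectrum helps for diffusion processes. Suppose that the nonzero eigenvalues lie in $[a,\kappa a]$ with $a>0$, and that $g(\lambda)=\int_0^\infty e^{-\tau\lambda}d\mu(\tau)$ for an arbitrary unknown probability measure $\mu$. Then $g$ is analytic and bounded by $1$ in the right half-plane. By Cauchy's estimate, $m$ terms of its Taylor series at $3x/2$ approximate it on $[x,2x]$ within $\frac32\,3^{-m}$. Hence $k=O(\ell\log(2\kappa))$ atoms give error at most $1/T$, and $R_T=O(\ell\sqrt{sT\log(2\kappa)})$.

Connectivity alone does not help for general low-pass processes. The graphs of Lemma~\ref{lem:realize} are complete, and the ratio of their largest to smallest weight can be taken arbitrarily close to $1$.

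\section{Related Work}\label{sec:related}

The model, and the idea of learning it through a spectral dictionary, are due to Toni and Frossard~\cite{TF}, who build on~\cite{TSF}. Spectral bandits~\cite{VMKK,KMKAV} assume instead that the reward is smooth on the graph, and their matching bounds involve an effective dimension of that graph. Kernelized bandits~\cite{SKKS,SBC} assume a ball in a given Hilbert space. Bandits with network interference~\cite{AAMW,WBBR} allow node-specific effects, and their regret grows with the number of nodes. In our setting the prior knowledge is an arbitrary convex class, and the bounds are uniform over networks.

The closest algorithms are phased elimination with optimal designs~\cite{LSW} and its regularized version in Hilbert space~\cite{CJK}. \algo{} follows this scheme, with an exchange argument as in~\cite{MSTX}. For one source, treating the dictionary error as a uniform misspecification in~\cite{LSW} gives regret $O(\sqrt{kT\log(NT)}+T\sqrt k\,d_k\log T)$. This is not sublinear for low-pass kernels, for any $k$. Orthogonality of the nodes removes both the factor $\sqrt k$ and the factor $\log N$.

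The decision-estimation coefficient bounds the complexity of a fixed structured bandit from both sides, up to a covering factor~\cite{FKQR,CFHQRX}. Those results leave open how the coefficient behaves across networks. For unrestricted reward classes, bandit learnability can be undecidable~\cite{HY}, in contrast with Corollary~\ref{cor:fat}.

Kolmogorov widths are classical in linear estimation~\cite{DLM}. Placing a source is analogous to asking a correlational statistical query about the kernel, and related orthogonality arguments appear in~\cite{BFJKMR,KMS}. Lemma~\ref{lem:extract} combines the semidefinite relaxation of widths~\cite{VVYZ} with restricted invertibility~\cite{BT,SS}, which was used for lower bounds in differential privacy in~\cite{NTZ}. Lemma~\ref{lem:needle} is a stopped version of the change of measure in~\cite{ACFS}.

\section{Conclusions}\label{sec:conclusion}

For a fixed number of sources, the size-free regret of a convex kernel class is determined by its widths, up to $\sqrt{\log T}$. Every low-pass process can be optimized at a cost independent of the network, with optimal rate $s^{1/4}T^{3/4}$.

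Three questions remain open. For classes that are not closed under translations, our general lower bound uses a diagonal shift of the combinatorial Laplacian, and the rate without the shift may be smaller. Our hard networks have large masks, so a bounded mask may also permit better rates. Finally, both algorithms search over up to $(N+1)^s$ actions, and we have not addressed computation for large $s$.

\section{Ethical Statement}

This work is mathematical and uses no data. Source placement can be applied to influence people on social networks, and such uses need their own assessment.

\appendix

\section{Confidence and Regret Bounds for \algo}\label{app:upper}

\paragraph{Proof of Lemma~\ref{lem:design}.}
Let $G=X\Lambda^{-1}X^\top$. Then $XV^{-1}X^\top=G(I+G)^{-1}$ and
\[
G\preceq X\Pi_EX^\top+\frac{k}{ns}XX^\top .
\]
The first term has rank at most $k$. The second has trace at most $k$, because $\|h_t\|^2\le s$. By Weyl's inequality, the eigenvalues of $G$ after the $k$ largest sum to at most $k$. Hence $\tr G(I+G)^{-1}\le2k$.

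It follows that some $t$ has $a:=\|h_t\|^2_{V^{-1}}\le2k/n\le1/2$. Put $V_-=V-h_th_t^\top$. Since $\det(V_-+hh^\top)=(1+\|h\|^2_{V_-^{-1}})\det V_-$, the optimality of $h_t$ gives, for all $h\in\A$,
\[
\|h\|_{V^{-1}}^2\le\|h\|^2_{V_-^{-1}}\le\|h_t\|^2_{V_-^{-1}}=\frac a{1-a}\le\frac{4k}n .\qquad\square
\]

\paragraph{Proof of Lemma~\ref{lem:conf}.}
Condition on the earlier phases. Then $X$ is fixed, and $z=X\theta+\xi$ with $\xi\sim\mathcal N(0,I_n)$. We have
\[
\hat\theta-\theta=V^{-1}X^\top\xi-V^{-1}\Lambda\theta .
\]
Put $\rho=2\sqrt{k/n}$. Since $V\succeq\Lambda$, Lemma~\ref{lem:design} bounds the bias by
\[
|h^\top V^{-1}\Lambda\theta|\le\rho\|\theta\|_\Lambda\le\rho\sqrt{1+nsd^2/k}\le\rho+2\sqrt s\,d .
\]
For the noise, let $a_h=XV^{-1}h$ and $Z=\max_{h\in\A}|\ip{a_h,\xi}|$. Note that $\|a_h\|\le\|h\|_{V^{-1}}\le\rho$. We bound $\E Z$ in two ways.

First, $Z\le\rho\|X^\top\xi\|_{V^{-1}}$, so $\E Z\le\rho\sqrt{2k}$ by Lemma~\ref{lem:design}.

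Second, put $a_v=XV^{-1}e_v$ for each node $v$. Since $V\succeq I$,
\[
\sum_v\|a_v\|^2=\tr(XV^{-2}X^\top)\le2k .
\]
Call $v$ heavy if $\|a_v\|>1/(sn)$. There are at most $2ks^2n^2\le T^5$ heavy nodes. Group the actions in $\A$ by the set of heavy nodes that they use, and choose a representative of each group. There are at most $(T^5+1)^s$ groups, and $\|a_h-a_{h'}\|\le2/n$ within a group. The maximal inequality for Gaussian variables gives
\[
\E Z\le C\rho\sqrt{s\ell}+\frac2n\,\E\|\xi\|\le C\rho\sqrt{s\ell}+\rho .
\]
Finally, $Z$ is a $\rho$-Lipschitz function of $\xi$. By Gaussian concentration, $Z\le\E Z+2\rho\sqrt\ell$ with probability at least $1-(2T)^{-2}$. $\square$

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Each round costs at most $2\sqrt s$, and there are at most $T$ phases. Failures of Lemma~\ref{lem:conf} therefore contribute at most $\sqrt s\le\sqrt T$ to the regret.

If there is no failure, the update~\eqref{eq:elim} keeps every optimal binary action, and each surviving action is within $4\eta$ of optimal. A completed phase of length $n$ is followed by a phase of at most $2n$ rounds. Summing over the doubling values $n\le T$, all phases after the first cost at most
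\[
C\sqrt{k\min\{k,s\}T\ell}+8\sqrt s\,Td .
\]
The first phase costs at most $8\sqrt s\min\{k,T\}$. This is at most $8\sqrt{skT}$, and also at most $8k\sqrt T$ because $s\le T$. $\square$

\section{Confidence and Regret Bounds for \algolp}\label{app:lp}

\paragraph{Proof of Lemma~\ref{lem:multi}.}
Condition on the earlier phases and write $z=X\theta+\xi$. For $x\in\R^N$, define $|x|_k^2=\ip{Xx,B_kXx}$. For $k\ge1$, the ridge regression identity reads
\begin{equation}\label{eq:ridge}
|x|_k^2=\min_{f\in\R^N}\bigl\{\|X(x-f)\|^2+\|f\|_{\Lambda_k}^2\bigr\}\le\|x\|_{\Lambda_k}^2 .
\end{equation}
By~\eqref{eq:quantile} and $k\le\sqrt{ns}$,
\begin{equation}\label{eq:atom}
\|\phi_\lambda\|_{\Lambda_k}^2\le1+\frac{ns}{k^2}\le\frac{2ns}{k^2}.
\end{equation}

\emph{The true vector is feasible.}
Since $0\preceq B_k\preceq I$, we have $\|B_kX\phi_\lambda\|\le|\phi_\lambda|_k\le\sqrt{2ns}/k$ for $k\ge1$. Also $\|B_0X\phi_\lambda\|\le\sqrt{Jns}$. Take a union bound over the $J+1$ levels and the $T^4$-quantile vectors $\phi$. For large $C_1$, with probability at least $1-(2T)^{-2}$, all of them satisfy $|\ip{B_kX\phi,\xi}|\le\tau_k/2$, and moreover $\|\xi\|\le C_1\sqrt{T\ell}/2$.

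By~\eqref{eq:quantile}, each $\phi_\lambda$ is within $T^{-2}$ of such a $\phi$. Since $\|B_kX\|\le\sqrt{Ts}\le T$, passing from $\phi$ to $\phi_\lambda$ adds at most $\|\xi\|/T\le\tau_k/2$. Hence $\theta$ satisfies~\eqref{eq:dantzig}.

\emph{The error at each resolution.}
On this event, let $\delta=\hat\theta-\theta$. Subtracting the constraints for $\theta$ and $\hat\theta$ gives $|\ip{B_kX\phi_\lambda,X\delta}|\le2\tau_k$. The vector $\delta$ is a combination of the $\phi_\lambda$ with coefficients of total absolute value at most $4$. Therefore
\begin{equation}\label{eq:levels}
|\delta|_k^2\le8\tau_k\qquad\text{for every level }k .
\end{equation}

\emph{Combining the resolutions.}
Let $V_k=\Lambda_k+X^\top X$. The rows of $X$ include the design of level $k$, so Lemma~\ref{lem:design} gives
\[
|\ip{h,f}|\le2\sqrt{k/n}\,\|f\|_{V_k}\qquad(h\in\A,\ f\in\R^N).
\]
Let $f_0=0$, and for $k\ge1$ let $f_k$ be the minimizer in~\eqref{eq:ridge} for $x=\delta$. Let $k'<k$ be consecutive levels. The pair $(X(f_k-f_{k'}),\Lambda_k^{1/2}(f_k-f_{k'}))$ is the difference of
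\[
\bigl(X(f_k-\delta),\ \Lambda_k^{1/2}f_k\bigr)\quad\text{and}\quad\bigl(X(f_{k'}-\delta),\ \Lambda_k^{1/2}f_{k'}\bigr).
\]
The first has norm $|\delta|_k$. The second has norm at most $|\delta|_{k'}$: this is immediate for $k'=0$, and otherwise follows from $\Lambda_k\preceq\Lambda_{k'}$. Thus
\[
|\ip{h,f_k-f_{k'}}|\le2\sqrt{k/n}\,\bigl(|\delta|_k+|\delta|_{k'}\bigr).
\]
By~\eqref{eq:levels}, this is at most $C(s\ell/n)^{1/4}$ when $k'\ge1$, and at most $C(Js\ell/n)^{1/4}$ when $k'=0$. Summing the $J$ increments gives $|\ip{h,f_{\bar k}}|\le CJ(s\ell/n)^{1/4}$.

For the remainder,~\eqref{eq:ridge} and~\eqref{eq:atom} give
\[
\|\delta-f_{\bar k}\|_{V_{\bar k}}\le|\delta|_{\bar k}+\|\delta\|_{\Lambda_{\bar k}}\le8\sqrt{2ns}/\bar k .
\]
Hence $|\ip{h,\delta-f_{\bar k}}|\le C\sqrt{s/\bar k}$. As $\bar k>\frac12\min\{n/4,\sqrt{ns}\}$, the lemma follows. $\square$

\paragraph{Upper bound in Theorem~\ref{thm:lp}.}
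Failures and the first phase, which has four rounds, cost $O(\sqrt s)$. A completed phase has length $m=Jn\le T$, with $J\le C\ell$. The planned length of the next phase is between $2m$ and $4m$. As in Appendix~\ref{app:upper}, that phase costs at most
\[
16m\eta\le C\bigl(J^{5/4}(s\ell)^{1/4}m^{3/4}+\sqrt{Jsm}\bigr).
\]
We sum over the phases and use $\sqrt{sT}\le s^{1/4}T^{3/4}$. $\square$

\section{Proof of the Lower Bounds}\label{app:lower}

\paragraph{Proof of Lemma~\ref{lem:needle}.}
Note that $s\le bp\le2s$. Placing unit sources on $s$ positive ports of the pairs $(j,\iota_j)$ earns $s\Delta-o(1)$ per round.

Deleting the $o(1)$ term from the mean observation in~\eqref{eq:hide} changes the law of the $T$-round history by $o(1)$ in total variation, uniformly over policies, by Pinsker's inequality. We work in this limiting model, and write $x^t=x(h_t)$. It suffices to show that, for uniformly random $\iota$,
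\begin{equation}\label{eq:goal}
\E\sum_{t=1}^T\sum_{j=1}^b|x^t_{j,\iota_j}|\le\frac38\,sT .
\end{equation}

Let $T_j$ be the last round $t\le T$ such that $\sum_{t'\le t}\sum_i|x^{t'}_{j,i}|\le8pT$, with $T_j=0$ if there is none. The event $t\le T_j$ is decided before $y_t$ is seen. Put $Z_{j,i}=\sum_{t\le T_j}|x^t_{j,i}|$. Then $Z_{j,i}\le pT$ and $\sum_iZ_{j,i}\le8pT$.

Fix $j$ and all coordinates of $\iota$ other than $\iota_j$. Let $P_i$ be the law of the history up to $T_j$ when $\iota_j=i$. Let $P_0$ be its law when the $j$-th summand is removed from~\eqref{eq:hide}. By the chain rule,
\[
\mathrm{KL}(P_0\|P_i)=\frac{\Delta^2}2\,\E_0\sum_{t\le T_j}(x^t_{j,i})^2\le\frac{\Delta^2p}2\,\E_0Z_{j,i}.
\]
The inequalities of Pinsker and Jensen give
\[
\frac1n\sum_i\E_iZ_{j,i}\le\frac{8pT}n+pT\cdot\Delta p\sqrt{\frac{2T}n}\le pT\Bigl(\frac1{16}+\frac{\sqrt2}{32}\Bigr)\le\frac{pT}8 .
\]
So $\E\sum_jZ_{j,\iota_j}\le bpT/8\le sT/4$. Since $\|x^t\|_1\le s$, at most $s/(8p)$ indices $j$ have $T_j<T$. Each of them adds at most $pT$ to the sum in~\eqref{eq:goal}, for a total of $sT/8$. $\square$

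\paragraph{Proof of Lemma~\ref{lem:extract}.}
We use the restricted invertibility theorem in the following form~\cite{SS}. \emph{A nonzero real matrix $Y$ with $m$ columns has $\lfloor\|Y\|_F^2/(4\|Y\|^2)\rfloor$ columns $y_i$ such that $\|\sum_ia_iy_i\|\ge\|a\|\,\|Y\|_F/(2\sqrt m)$ for all $a$.}

Choose $\nu$ with $d:=d_k(\F,\nu)\ge d_k(\F)/2$, and work in $L^2(\nu)$. Write $g^\circ=g-\int g\,d\nu$ and $q=\lfloor(k-1)/2\rfloor$. Let $0\preceq P\preceq I$ have trace at most $q$. Its eigenvectors with eigenvalue at least $1/2$ span a space $S$ of dimension at most $2q$. Together with the constants, $S$ spans at most $k$ dimensions. Hence
\[
\sup_{g\in\F}\ip{g^\circ,(I-P)g^\circ}\ge\frac12\sup_{g\in\F}\dist(g^\circ,S)^2\ge\frac{d^2}2 .
\]
These operators $P$ form a compact convex set. By the minimax theorem and rational approximation of the mixing weights, there is a list $g_1,\dots,g_m\in\F$, possibly with repetitions, such that $\Sigma=\frac1m\sum_ig_i^\circ\otimes g_i^\circ$ satisfies $\tr\Sigma(I-P)\ge d^2/4$ for every such $P$. Thus the eigenvalues of $\Sigma$ after the $q$ largest sum to at least $d^2/4$.

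Let $\gamma=d^2/(4q)$. Let $0\preceq H\preceq I$ commute with $\Sigma$ and be such that $H\Sigma H$ is $\Sigma$ with its eigenvalues capped at $\gamma$. Then $\tr H\Sigma H\ge d^2/4$. Indeed, either the $q$ largest eigenvalues all become $\gamma$, or the later ones are all unchanged.

The matrix $Y$ with columns $Hg_i^\circ$, written in an orthonormal basis, has $\|Y\|_F^2\ge md^2/4$ and $\|Y\|^2\le m\gamma$. Put $n=\lfloor q/4\rfloor-2$, so that $n\ge\max\{128,k/10\}$. Restricted invertibility and $\|H\|\le1$ give, after relabelling,
\[
\Bigl\|\sum_{i=1}^{n+2}a_ig_i^\circ\Bigr\|\ge\frac d4\|a\|\qquad\text{for all }a .
\]
Define $A_0g_i^\circ=(d/4)e_i$, and let $A_0$ vanish on the orthogonal complement of these $n+2$ functions. Then $\|A_0\|\le1$ and $A_01=0$.

It remains to equalize the values at $0$. Relabel so that $g_{n+1}(0)$ and $g_{n+2}(0)$ are the smallest and the largest of the $n+2$ values. For $i\le n$, some convex combination $g_i'$ of $g_{n+1}$ and $g_{n+2}$ satisfies $g_i(0)+g_i'(0)=g_{n+1}(0)+g_{n+2}(0)$. The kernels $(g_i+g_i')/2$ lie in $\F$ and agree at $0$. The first $n$ coordinates of $A_0$ map them to the vectors $(d/8)e_i$. $\square$

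\paragraph{Proof of Lemma~\ref{lem:realize}.}
Let
\[
\Delta=\min\Bigl\{\frac{\epsilon}{2\sqrt{bp}},\ \frac{\sqrt{n/T}}{32p}\Bigr\}.
\]
Repeat each coordinate of $A$ exactly $p$ times, divide by $\sqrt p$, and multiply by a suitable factor in $(0,1]$. This gives a map $A'$ with $\|A'\|\le1$ and $A'1=0$, such that $A'g_\iota$ equals $2\Delta$ on the copies of each $(j,\iota_j)$ and $0$ elsewhere.

Write $\bar f=\int f\,d\nu$. Since $\|A'f\|\le\|f-\bar f\|$, there is a linear map $B$ from $L^2(\nu)$ to a Euclidean space with $\bar f^2+\|A'f\|^2+\|Bf\|^2=\|f\|^2$. For an integer $Q$, define
\[
U_0f=\Bigl(\frac{\bar f\,\one_Q}{\sqrt Q},\ A'f,\ \frac{Bf\otimes\one_Q}{\sqrt Q}\Bigr),\qquad Uf=\frac{(U_0f,-U_0f)}{\sqrt2}\in\R^N .
\]
The map $U$ is an isometry, its range is orthogonal to $\one$, and $N\ge2Q$. The mask consists of the first $Q$ coordinates. The positive and negative ports are the coordinates of $A'f$ and of $-A'f$.

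Let $\Omega$ be multiplication by $\lambda$ on $L^2(\nu)$, and set
\[
L=U\Omega U^*-w\one\one^\top .
\]
For large $w$, all off-diagonal entries are negative, and their ratios tend to $1$ as $w\to\infty$. The matrix $L+wNI$ has zero row sums, so it is the combinatorial Laplacian of a complete weighted graph. For every kernel $g$,
\[
g(L)=g(0)I+U\bigl(g(\Omega)-g(0)\bigr)U^*+\bigl(g(-wN)-g(0)\bigr)\one\one^\top/N .
\]
Since $MUf=\bar f\,u/\sqrt2$ and $M\one=\sqrt Q\,u$, we obtain
\[
Mg(L)h=g(0)Mh+\Bigl(\frac{\ip{U(g-g(0)),h}}{\sqrt2}+O\bigl(s/\sqrt Q\bigr)\Bigr)u .
\]
On the ports, $U(g-g(0))$ equals $\pm A'g/\sqrt2$. All its other entries have absolute value at most $\sqrt{2/Q}$. The term $\psi(h)=g_\iota(0)Mh$ does not depend on $\iota$, and $|\ip{u,\psi(h)}|\le s/\sqrt Q$. Hence~\eqref{eq:hide} holds. Lemma~\ref{lem:needle} and $bp\le2s$ give the stated bound.

If $\F$ is closed under translations, we use $L+wNI$ and the kernels $g_\iota(\cdot-wN)$, which produce the same observations and rewards. $\square$

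\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Write $d_k=d_k(\F)$. For $k\ge1041$, Lemmas~\ref{lem:extract} and~\ref{lem:realize} give
\[
\Reg_T(\F)\ge c\min\{\sqrt{kT},\ \sqrt s\,Td_k\}.
\]
Let $k_*$ be the least $k\ge1041$ with $\sqrt{kT}\ge\sqrt s\,Td_k$. It exists because $d_k\le1$. The minimum in the theorem is at most $2\sqrt{k_*T}$. If $k_*=1041$, this is $O(\sqrt T)$. Otherwise the display with $k=k_*-1$ gives $\Reg_T(\F)\ge c\sqrt{(k_*-1)T}$. $\square$

\paragraph{Proof of Lemma~\ref{lem:unweighted}.}
Identify $\{0,\dots,n-1\}$ with binary vectors. Write $\oplus$ for their addition modulo $2$, and $\chi_j(x)=(-1)^{j\cdot x}$. The numbers $n$ and $s$ stay fixed, and $Q\to\infty$ through even integers. Put $\omega=\sqrt{snQ/2}$ and $w=\lceil\omega\rceil$. The graph has three kinds of nodes.
\begin{itemize}
\item \emph{Bulk.} There are $n$ groups $G_x$ of $Q$ nodes, and the mask is $G_0$. For $z\ne0$, join $G_x$ and $G_{x\oplus z}$ by an $a_z$-regular bipartite graph. Here $a_z=Q/2-s+wz$ if $z\in\{1,2,4,\dots,n/2\}$, and $a_z=Q/2-s$ otherwise.
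\item \emph{Ports.} For each $j\in[n-1]$ there are $s$ positive and $s$ negative ports. The positive ones are joined to every node of the groups with $\chi_j(x)=1$, and the negative ones to every node of the other groups.
\item \emph{Extra nodes.} For each $j\in[n-1]$ there are $2wj-s$ nodes, each joined to the $2s$ ports of index $j$.
\end{itemize}
We choose the bipartite graphs so that their biadjacency matrices have second singular value $O(\sqrt{Q\log Q})$. A circulant graph with a uniformly random connection set of size $a_z$ has this property with positive probability, by Hoeffding's inequality for sampling without replacement.

\emph{Spectrum.} Regard $\chi_j$ as the vector equal to $\chi_j(x)$ on $G_x$ and to $0$ outside the bulk. Let $\pi_j$ be $+1$ on the positive ports of index $j$, $-1$ on the negative ones, and $0$ elsewhere. For $j\ge1$, put $\lambda_j=nQ/2+2wj-s$, which is the degree of a port of index $j$. We also have
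\[
\sum_{z\ne0}a_z(1-\chi_j(z))+s(n-1)=n(Q/2-s)+2wj+s(n-1)=\lambda_j .
\]
With the orthogonality of the characters, this gives
\[
L\pi_j=\lambda_j\pi_j-s\chi_j,\qquad L\chi_j=\lambda_j\chi_j-\frac{nQ}2\pi_j .
\]
Let hats denote normalization to unit length. Then $\hat\chi_j\pm\hat\pi_j$ is an eigenvector with eigenvalue $\lambda_j\mp\omega$.

Take $g_i=1_{(-\infty,\lambda_i]}$ for $i\in[n-1]$. As $\lambda_{j+1}-\lambda_j=2w>\omega$, the vector $g_i(L)\hat\chi_j$ equals $\hat\chi_j$ for $1\le j<i$, equals $(\hat\chi_i+\hat\pi_i)/2$ for $j=i$, and vanishes for $j>i$.

\emph{Rewards.} We have $u=n^{-1/2}\sum_{j=0}^{n-1}\hat\chi_j$. Only $O(\sqrt Q)$ nodes lie outside the bulk, so $\|\hat\chi_0-\hat\one\|=o(1)$. Moreover $g_i(L)\one=\one$, and all entries of $\hat\one$ and of the $\hat\chi_j$ are $O(Q^{-1/2})$. Therefore
\[
\ip{u,g_i(L)h}=\frac{\ip{\hat\pi_i,h}}{2\sqrt n}+o(1)=\frac{x_{1,i}(h)}{\sqrt{8sn}}+o(1).
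\]

\emph{Observations.} Let $\mathcal Z$ be the space of vectors that are supported on the bulk and sum to zero on each group. Its orthogonal complement consists of the vectors that are constant on each group. By regularity, that complement is invariant under $L$, and hence so is $\mathcal Z$.

Each bulk node has degree $(n-1)(Q/2+w)$. By the choice of the bipartite graphs, all eigenvalues of $L$ on $\mathcal Z$ equal $(n-1)Q/2+o(Q)$, which is less than $\lambda_1$ for large $Q$. So every $g_i(L)$ is the identity on $\mathcal Z$. The component of $g_i(L)h$ in $\mathcal Z^\perp$ is constant on the mask, and $u\in\mathcal Z^\perp$. Hence
\[
Mg_i(L)h=M\Pi_{\mathcal Z}h+\ip{u,g_i(L)h}\,u .
\]
This is~\eqref{eq:hide} with $\psi(h)=M\Pi_{\mathcal Z}h$, for which $\ip{u,\psi(h)}=0$. $\square$

\paragraph{Lower bound in Theorem~\ref{thm:lp}.}
Let $n$ be the least power of two with $n\ge256\sqrt{sT}$. Then $n-1\ge128$ and $n(n-1)\ge128sT$, so $\Delta=(8sn)^{-1/2}\le\sqrt{(n-1)/T}/(32s)$. Lemmas~\ref{lem:needle} and~\ref{lem:unweighted} give regret at least $sT\Delta/2\ge c\,s^{1/4}T^{3/4}$. $\square$

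\section{Details on Particular Kernel Classes}\label{app:classes}

\paragraph{Proof of Corollary~\ref{cor:fat}.}
Mendelson and Vershynin~\cite{MV} proved that, for $0<t<1$ and every probability measure $\nu$, a class bounded by $1$ has a $t$-net in $L^2(\nu)$ of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$. Here $\mathrm{fat}(\gamma)$ is the fat-shattering dimension at scale $\gamma$. If it is always finite, the spans of these nets show that $d_k(\F)\to0$. Theorem~\ref{thm:main}(a) then gives $\Reg_T(\F)=o(T)$.

Otherwise there is $\gamma>0$ such that, for every $k$, some $2k$ points are $\gamma$-shattered. Taking convex combinations one coordinate at a time shows that the restriction of $\F$ to these points contains a cube $a+[-\gamma,\gamma]^{2k}$. Let $\nu$ be uniform on the points. A uniformly random vertex of the cube has mean squared distance at least $\gamma^2/2$ from any subspace of dimension at most $k$. So $d_k(\F)\ge\gamma/\sqrt2$ for all $k$, and Theorem~\ref{thm:main}(b) gives linear regret. $\square$

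\paragraph{Proof of Theorem~\ref{thm:holder}.}
Piecewise Taylor approximation gives $d_k(\F_\beta)\le C_\beta k^{-\beta}$. The upper bound is Theorem~\ref{thm:main}(a) with the better of $k=\lceil T^{1/(2\beta+1)}\rceil$ and $k=\lceil(sT)^{1/(2\beta+2)}\rceil$.

For the lower bound, let $b\le s$, let $n\ge256$ be a power of two, and put $k=bn$. Split $[0,1]$ into $k$ equal cells, and let $\nu$ be uniform on their midpoints. By placing a smooth bump in each cell, we see that $\F_\beta$ realizes every pattern of values $\pm\epsilon$ at the midpoints, with $\epsilon=c_\beta k^{-\beta}$.

Arrange the midpoints in $b$ blocks of $n$. For $\iota\in[n-1]^b$, let $g_\iota$ have the pattern $\epsilon\chi_{\iota_j}$ on block $j$. The functions equal to $\sqrt b\,\chi_i$ on one block and to $0$ elsewhere, for $i\ne0$, are orthonormal and orthogonal to the constants. Let $A$ record the coefficients along them. All kernels in $\F_\beta$ vanish at $0$, so the $g_\iota$ form a $(b,n-1,\epsilon)$-family. Lemma~\ref{lem:realize} gives
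\[
\Reg_T(\F_\beta)\ge c_\beta\min\{\sqrt{bkT},\ \sqrt s\,Tk^{-\beta}\}.
\]
If $s\le T^{1/(2\beta+1)}$, take $b=s$ and the least power of two $n\ge256\,T^{1/(2\beta+1)}/s$. This gives the first term of $\Psi$. Otherwise take $n=256$ and $b=\lfloor(sT)^{1/(2\beta+2)}\rfloor\le s$, which gives the second. $\square$

\paragraph{The widths of $\F_\beta$ and $\F_{\rm low}$.}
The sign patterns on $2k$ midpoints and the random vertex argument above give $d_k(\F_\beta)\ge c_\beta k^{-\beta}$, matching the upper bound. For $\F_{\rm low}$, let $\nu$ be uniform on $2k$ points. Their indicators are orthogonal and have norm $(2k)^{-1/2}$. Given a subspace of dimension at most $k$, one of them is therefore at distance at least $1/(2\sqrt k)$ from it. Each indicator is a difference of two ideal low-pass kernels. Together with~\eqref{eq:quantile}, this gives $1/(4\sqrt k)\le d_k(\F_{\rm low})\le2/\sqrt k$.

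\end{document}
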